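# On the Complexity of Properly Learning Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every convex subset of $\mathbb R^n$ can be learned under the Gaussian distribution in time $2^{\tilde O(\sqrt n)}$, provided that the hypothesis need not be convex. We determine the cost of insisting on a convex hypothesis, for noiseless labels and a small constant error. First, some convex sets cannot be approximated by polytopes with fewer than $2^{\Omega(n)}$ facets. This improves the previous bound $2^{\Omega(\sqrt n)}$ and is sharp up to a factor $\log n$ in the exponent. Second, linear and semidefinite lifts, including input convex ReLU networks of any depth, can require size $2^{\Omega(n^{2/5})}$. Both bounds are unconditional. Third, if noisy 3-XOR is exponentially hard, then the bound $2^{\Omega(n)}$ holds for every representation of the hypothesis. All our targets have Gaussian surface area below one, so they are improperly learnable in polynomial time.

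## I. Introduction

Shape constraints allow prior knowledge to be used without fixing a parametric model. Convexity is especially useful, since a learned convex set or function can be passed on to an optimization routine. Such a routine may visit points far from the data. The hypothesis therefore has to be convex everywhere, and a learner with this guarantee is called *proper*.

Klivans, O'Donnell and Servedio [15] showed that polynomial regression learns every convex set under the Gaussian distribution, to constant error, in time $n^{O(\sqrt n)}$ (see [21] for a refinement). They also showed that $2^{\Omega(\sqrt n)}$ examples are necessary. Their hypothesis is the sign of a polynomial and is in general not convex. Properness costs little in terms of examples [8], but the known proper methods take at least exponential time.

For other constraints this obstacle has been removed. Monotone Boolean functions can be learned properly in time $2^{\tilde O(\sqrt n)}$ [18], [19]. Proper learners under the Gaussian distribution have been found for Lipschitz functions [17] and for functions of a few halfspaces [24]. We ask whether convexity can likewise be enforced at little cost.

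The nearest earlier work is that of De, Nadimpalli and Servedio [9]. They prove that $(n/\varepsilon)^{O(n)}$ halfspaces approximate every convex set to Gaussian error $\varepsilon$, and that $2^{\Omega(\sqrt n)}$ halfspaces are sometimes needed. This leaves the exponent between $\sqrt n$ and $n\log n$. We know of no larger lower bound for any type of hypothesis. Hertrich and Loho [14] use extension complexity to bound the size of input convex networks [2]. Their bounds concern exact computation and worst-case approximation, whereas a learner may err arbitrarily on a constant fraction of the inputs.

### A. Contributions and Outline

Section II defines three ways of measuring the size of a convex hypothesis. In Section III we construct two hard targets. For the second, we also construct two distributions which resemble the Gaussian, such that every accurate convex hypothesis exposes one of them. Section IV states the three lower bounds and discusses their tightness. The proofs are in the Appendix.

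### B. Notation

The standard Gaussian measure, in any dimension, is $\gamma$. The univariate density and distribution function are $\varphi$ and $\Phi$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a random vector $Z$, put $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. The Jacobian of a vector field $v$ is $Dv$.

The symbol $\lesssim$ hides absolute constants. The symbols $O,\Omega,o$ refer to $n\to\infty$ and may depend on the fixed parameters of a construction.

We use the inequalities of Poincaré, Slepian, Dudley and Sudakov–Fernique, the last for Gaussian processes with equal means [25]. We also use the standard bound on the Gaussian divergence of a locally Lipschitz field,
$$\mathbb E_\gamma\big(\operatorname{div}v-\langle x,v\rangle\big)^2\le \mathbb E_\gamma|v|^2+\mathbb E_\gamma\|Dv\|_F^2. \tag{1}$$

## II. Problem Setting

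It is convenient to work in $\mathbb R^{n+1}$, with points $(x,t)\in\mathbb R^n\times\mathbb R$. A learner receives independent points from $\gamma$, labelled by membership in an unknown convex set $K$. It has to output an *$\varepsilon$-approximation* of $K$, that is, a convex set $C$ with $\gamma(C\triangle K)\le\varepsilon$.

We measure the size of $C$ in three ways.

1. **Facets.** The set $C$ is an intersection of $N$ closed halfspaces.
2. **Lift size.** We have $C=\{p:\ L(p,q)\succeq0\text{ for some }q\}$, where $L$ is an affine map into the symmetric $R\times R$ matrices. Diagonal $L$ gives linear programs with auxiliary variables. The epigraph and sublevel sets of an input convex ReLU network with $N$ neurons have lift size at most $2N+1$, obtained by relaxing each neuron to two inequalities.
3. **Evaluation cost.** Fix any constant $b_0$. The set $C$ has evaluation cost at most $S$ if, for every $\ell$, a Boolean circuit of size $S\ell^{b_0}$ decides membership for rational points of bit length $\ell$. No certificate of convexity is required.

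Lower bounds on these quantities apply to every learner, however many examples it uses. Only the third needs an assumption.

A noisy 3-XOR instance with $k$ variables and density $\Delta_0$ consists of $\Delta_0k$ independent uniform triples from $[k]^3$. A secret $\sigma\in\{\pm1\}^k$ is drawn uniformly. The triple $(i,j,l)$ gets the label $\sigma_i\sigma_j\sigma_l$, flipped independently with probability $1/4$.

**Hardness Assumption.** *For every integer $\Delta_0$ there is $c>0$ with the following property. Given the triples, take the largest advantage with which a circuit of size $2^{ck}$ distinguishes the labels from uniform signs. The expectation of this advantage over the triples tends to zero as $k\to\infty$.*

This is an exponential, non-uniform form of Alekhnovich's assumption [1]; see [3] for assumptions of this strength. It agrees with the known refutation algorithms [22] and sum-of-squares lower bounds [23].

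Finally, we recall two facts about the Gaussian surface area, the integral of the Gaussian density over the boundary of a set. For convex subsets of $\mathbb R^d$ it is at most $4d^{1/4}$ [4]. Convex sets for which it is at most one can be learned improperly in time $n^{O(1/\varepsilon^4)}$ [15].

## III. Two Hard Convex Sets

Both targets come from a quadratic with a small perturbation.

### A. A Dense Cubic

Let $q=\lfloor n/3\rfloor$ and write $x=(u,v,w)\in\mathbb R^q\times\mathbb R^q\times\mathbb R^{n-2q}$. Fix a trilinear form $T$ with all coefficients equal to $\pm1/n$ such that
$$|T(u,v,w)|\le c_0\,|u||v||w|/\sqrt n \tag{2}$$
for an absolute constant $c_0$. Random signs have this property, by Hoeffding's inequality and a union bound over nets of the three spheres.

By (2), the Hessian of $x\mapsto T(u,v,w)$ has norm $\lesssim|x|/\sqrt n$. Hence, for a small absolute constant $\nu>0$, the function
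$$f_1(x)=\frac{|x|^2-n}{2\sqrt n}+\frac{\nu\,T(u,v,w)}{\sqrt n}$$
is convex on the ball of radius $2\sqrt n$ and satisfies $\mathbb E_\gamma|\nabla f_1|^2\le2$. Our first target is
$$K_T=\{(x,t):\ |x|\le2\sqrt n,\ f_1(x)\le t\}.$$

### B. A Sparse Hypergraph

The second target depends on a small constant $\mu$ and a large integer $\Delta$. Put
$$k=\lfloor n/(\Delta+2)\rfloor,\qquad m=n-2k,\qquad \lambda=\mu/\sqrt\Delta .$$
Write $x=(X,s)\in\mathbb R^m\times\mathbb C^k$, identifying $\mathbb C$ with $\mathbb R^2$.

Let $H$ be a list of $m$ edges, each an element of $[k]^5$. An edge is *active* if its five nodes are distinct and each occurs at most $10\Delta$ times in $H$. We use two properties.

- **(H1)** At least $\Delta k/2$ edges are active.
- **(H2)** For $1\le j\le c_1k$, every $j$ edges cover more than $3.5j$ nodes. Here $c_1=c_1(\Delta)>0$.

Suppose the edges are independent and uniform. For large $\Delta$, Chernoff's and Markov's inequalities give (H1) with probability at least $0.9$. If $j$ given edges violate (H2), then at least $1.5j$ of their entries repeat earlier ones. This has probability at most $2^{5j}(5j/k)^{1.5j}$. A union bound gives (H2) with probability $1-\sum_{j\le c_1k}\big(O(\Delta\sqrt{j/k})\big)^j=1-o(1)$ for small $c_1$.

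For an active edge $e$ define
$$P_e(s)=\prod_{i\in e}\frac{s_i}{\sqrt{1+|s_i|^2}},\qquad G_e(s)=\operatorname{Re}P_e(s),$$
and let $P_e=G_e=0$ for the other edges. The function $G_e$ and its first two derivatives are bounded by absolute constants. For active $e$, the number $g_0=\mathbb E_\gamma G_e^2$ is a positive absolute constant. Put
$$Q(x)=\sum_eX_eG_e(s),\qquad F(x)=\tfrac12|x|^2+\lambda Q(x),\qquad V=\nabla F .$$

The function $F$ is bounded below but need not be convex. Let $\hat F$ be its largest convex minorant. This replacement changes the gradient very little.

**Lemma 1.** *For small $\mu$, uniformly in $\Delta$ and $H$,*
$$\mathbb E_\gamma|\nabla\hat F-V|^2\lesssim\mu^3\log(1/\mu)\,k .$$

*Proof.* See Appendix B. ∎

Our second target is
$$K_H=\{(x,t):\ f(x)\le t\},\qquad f=(\hat F-\mathbb E_\gamma\hat F)/\sqrt n .$$
Since $\mathbb E_\gamma|\nabla Q|^2\lesssim m$, Lemma 1 and the Poincaré inequality give, for small $\mu$,
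$$\mathbb E_\gamma|V|^2\le2n,\qquad \mathbb E_\gamma f^2\le\mathbb E_\gamma|\nabla f|^2\le2 . \tag{3}$$
The Gaussian surface area of $K_H$ is therefore $\mathbb E_\gamma\big[\varphi(f)\sqrt{1+|\nabla f|^2}\big]<0.7$. The same bound holds for $K_T$, up to $o(1)$.

Now let $C$ be an $\varepsilon$-approximation of $K_H$. Let $C_1$ be the closure of $C\cap\{|x|\le2\sqrt n,\ |t|\le n^{1/4}\}$, and let $C_0\subset\mathbb R^n$ be its projection onto the $x$-coordinates. We attach two statistics to $C$:
$$d(x)=\operatorname{dist}(x,C_0),\qquad \Psi(x)=\max_{z\in C_0}\Big[\langle V(x),z-x\rangle-\tfrac12|z-x|^2\Big]. \tag{4}$$
The maximizer, which we write as $x+v(x)$, is the projection of $x+V(x)$ onto $C_0$. In particular, $2\Psi(x)=|V(x)|^2-d(x+V(x))^2$.

The next lemma says that $C_0$ comes close to a typical point $x$, but does not extend far beyond it in the direction $V(x)$. Define $\eta>0$ by $\eta^2=g_0\mu^2/240$.

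**Lemma 2.** *Let $\mu$ be a sufficiently small absolute constant. For every $\Delta$ there is $\varepsilon>0$ such that, for large $n$, every $\varepsilon$-approximation of $K_H$ satisfies*
$$\mathbb E_\gamma d^2\lesssim1,\qquad \mathbb E_\gamma\Psi\le\tfrac12\eta^2k,\qquad \mathbb E_\gamma|v|^2\le\eta^2k+o(n).$$

*Proof.* See Appendix C. ∎

### C. A Planted Coupling

We fix $\mu$, and with it $\eta$. We next construct random points $x,y$ which both look Gaussian, although $y$ lies far beyond $x$ in the direction $V(x)$.

For $h\in\{\pm1\}^5$ let $\Sigma(h)=h_1+\dots+h_5$. We need functions $\psi_0,\psi_1:\{\pm1\}^5\to\mathbb C$ whose Fourier expansions contain only monomials of degree at least three, and which satisfy
$$e^{\mathrm i\eta\Sigma(h)}\psi_1(h)=\psi_0(h)+1 . \tag{5}$$
To find them, let $\psi_0$ depend only on $\Sigma$, which takes six equally spaced values, and define $\psi_1$ by (5). It suffices that both functions are orthogonal to $1,\Sigma,\Sigma^2$. These are six linear equations in six unknowns. Up to positive column weights, their rows are $\Sigma^j$ and $\Sigma^je^{-\mathrm i\eta\Sigma}$ for $j=0,1,2$. This is a confluent Vandermonde system, and it is nonsingular because $e^{-2\mathrm i\eta}\ne1$.

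Put $a=\lambda/10$. We fix $\Delta$ so large that, in addition, $a|\psi_0|$ and $a|\psi_1|$ never exceed $1/128$.

---

**Algorithm 1: Planted coupling**

**Input:** the hypergraph $H$.

1. Draw $s\sim\gamma$ and an independent uniform $\sigma\in\{\pm1\}^k$. Let $\sigma_e$ denote the restriction of $\sigma$ to the edge $e$.
2. For every node $i$, set $s_i'=e^{\mathrm i\eta\sigma_i}s_i$.
3. For every edge $e$, set $b_e=a\operatorname{Re}\big(P_e(s)\psi_0(\sigma_e)\big)$ and $b_e'=a\operatorname{Re}\big(P_e(s')\psi_1(\sigma_e)\big)$.
4. For every edge $e$, draw an independent uniform $U_e\in(0,1)$. Let $X_e$ and $X'_e$ be the $U_e$-quantiles of the densities $\varphi(\xi)(1+b_e\operatorname{sign}\xi)$ and $\varphi(\xi)(1+b'_e\operatorname{sign}\xi)$.

**Output:** $x=(X,s)$ and $y=(X',s')$.

---

We denote the law of $(x,y)$ by $\pi$. Under $\pi$, the pair $(s,(|X_e|)_e)$ has the same law as under $\gamma$ and is independent of $\sigma$. Given this pair and $\sigma$, the signs of the $X_e$ are independent with means $b_e$. The same statements hold for $y$, by rotation invariance. Thus each marginal of $\pi$ differs from $\gamma$ only in $m$ signs.

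**Lemma 3.** *If (H1) holds, then*
$$\Gamma:=\mathbb E_\pi\Big[\langle V(x),y-x\rangle-\tfrac12|y-x|^2\Big]\ge2\eta^2k . \tag{6}$$
*If (H2) holds, then given $(s,(|X_e|)_e)$, any $\lfloor c_1k\rfloor$ of the signs of the $X_e$ are independent and uniform. The same is true for $y$.*

*Proof.* See Appendix D. ∎

By (4) and (6), the first bound of Lemma 2 cannot hold for $y$ while the second holds for $x$. An accurate convex hypothesis therefore distinguishes one marginal of $\pi$ from $\gamma$. A related use of indistinguishable distributions, for robust classification, appears in [7].

## IV. Complexity of Proper Learning

There are absolute constants $\varepsilon,c>0$ such that the following theorems hold for all large $n$.

**Theorem 1.** *Every intersection of halfspaces which is an $\varepsilon$-approximation of $K_T$ uses at least $2^{cn}$ halfspaces.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *If $H$ satisfies (H1) and (H2), then every $\varepsilon$-approximation of $K_H$ has lift size at least $2^{cn^{2/5}}$.*

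*Proof.* See Appendix E. ∎

**Theorem 3.** *Under the Hardness Assumption, there is a hypergraph $H$ such that every $\varepsilon$-approximation of $K_H$ has evaluation cost at least $2^{cn}$.*

*Proof.* See Appendix F. ∎

Under the assumption, Theorem 3 excludes every proper learner whose hypotheses can be evaluated in time $2^{o(n)}$, even if its training time is unlimited.

Theorems 2 and 3 also apply to convex regression. If $g$ is convex and $\mathbb E_\gamma|g-f|\le\varepsilon$, then the epigraph of $g$ is an $\varepsilon$-approximation of $K_H$. So an input convex ReLU network needs $2^{\Omega(n^{2/5})}$ neurons to approximate $f$, whatever its depth and weights. In contrast, (3) shows that the Hermite expansion of $f$ up to degree $2/\varepsilon^2$ already achieves this accuracy.

We now show that Theorems 1 and 3 are close to tight. Let $r=\sqrt{(n+1)/\varepsilon}$ and fix a $\delta$-net $\mathcal N$ of the unit sphere, with $\delta=\varepsilon/(rn^{1/4})$. Draw $|\mathcal N|/\varepsilon$ examples and keep the positive ones of norm at most $r$. Output the smallest polytope with normals in $\mathcal N$ which contains them.

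This polytope lies within distance $3r\delta$ of $K$, so by [4] its false positives have measure $\lesssim\varepsilon$. A fresh positive point is missed only if its norm exceeds $r$ or it sets a new record in some direction of $\mathcal N$. By Markov's inequality and exchangeability, this has probability at most $2\varepsilon$. Hence $2^{O(n\log n)}$ time and facets suffice at any constant error, in agreement with [9].

## V. Conclusions

The number of halfspaces needed to approximate an arbitrary convex set to small constant Gaussian error is $2^{\tilde\Theta(n)}$. If noisy 3-XOR is exponentially hard, this is also the time complexity of proper learning with any representation, compared with $2^{\tilde\Theta(\sqrt n)}$ for improper learning.

Two gaps remain. One is the factor $\log n$ in the exponent. The other is the exponent $2/5$ in Theorem 2. It separates lifts from polynomial-time improper learning on sets of bounded surface area, but it does not exceed the exponent $1/2$ of improper learning for general convex sets.

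## Appendix

### A. Proof of Theorem 1

We choose constants in the order $A$ (large), $\varepsilon$, $\delta$, $c$ (small). Suppose that $C$ is an $\varepsilon$-approximation of $K_T$ with $N\le2^{cn}$ facets.

*Choosing a slice.* For fixed $w$, let $C_w$ and $K_w$ be the slices of $C$ and $K_T$ in the variable $z=(u,v,t)$. A nonempty slice has the form $C_w=\{z:\langle a_i,z\rangle\le\theta_i\text{ for all }i\}$, with unit vectors $a_i$ which do not depend on $w$.

Let $M=M(w)$ be the symmetric matrix with $z^TMz=2T(u,v,w)$. By (2), for fixed $a$ and Gaussian $w$, the variable $a^TMa$ is centred Gaussian with variance at most $c_0^2|a|^4/n$. For $c$ small in terms of $\delta$, a union bound gives, with probability $1-o(1)$,
$$|a^TMa|\le\delta|a|^2\quad\text{for all }a\in\{a_i\}\cup\{a_i-a_j\}. \tag{7}$$
The function $w\mapsto\|M\|_F$ has Lipschitz constant $\lesssim1$ and mean square $(2/27+o(1))n$. Hence $\|M\|_F^2\ge n/30$ with probability $1-o(1)$. Also, $\big||w|^2-(n-2q)\big|\le3\sqrt n$ with probability at least $0.9$, and then $\|M\|\lesssim1$. By Markov's inequality, we can fix $w$ with all these properties and with $\gamma(C_w\triangle K_w)\le2\varepsilon$.

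*The target is sensitive to a change of covariance.* Let $\tau=A/\sqrt n$ and $\gamma_\pm=\mathcal N(0,I\pm\tau M)$. The matrix $M$ has zero diagonal. Under $\gamma_\pm$, the variable $f_1-t$ therefore has mean within $3/2$ of $\pm\nu A\|M\|_F^2/(2n)$. Its variance is $\lesssim1$ for large $n$. Chebyshev's inequality gives $\gamma_-(K_w)\ge0.9$ and $\gamma_+(K_w)\le0.1$ for large $A$.

The density of $\gamma_\pm$ with respect to $\gamma$ has second moment $\det(I-\tau^2M^2)^{-1/2}$, which is bounded in terms of $A$. By the Cauchy–Schwarz inequality, for small $\varepsilon$,
$$\gamma_-(C_w)\ge0.8,\qquad\gamma_+(C_w)\le0.2 . \tag{8}$$
In particular, all $\theta_i$ are positive.

*The polytope is not.* Let $\varsigma_i^\pm$ be the standard deviation of $\langle a_i,z\rangle$ under $\gamma_\pm$, and let $\varrho_{ij}^\pm$ be the correlations. By (7), $|(\varsigma_i^\pm)^2-1|\le\tau\delta$. Since $\|M\|\lesssim1$, we also have $|\varsigma_i^\pm-\varsigma_j^\pm|\lesssim\tau|a_i-a_j|$. Now
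$$2-2\varrho_{ij}^\pm=\frac{(a_i-a_j)^T(I\pm\tau M)(a_i-a_j)-(\varsigma_i^\pm-\varsigma_j^\pm)^2}{\varsigma_i^\pm\varsigma_j^\pm}.$$
By (7), for large $n$ this lies between $(1-3\tau\delta)|a_i-a_j|^2$ and $(1+3\tau\delta)|a_i-a_j|^2$.

Put $\kappa=6\tau\delta$. For $z\sim\gamma_+$ and an independent standard normal $\xi$, let
$$Y_i=\sqrt{1-\kappa}\,\langle a_i,z\rangle/\varsigma_i^++\sqrt\kappa\,\xi .$$
These variables have unit variance and correlations at least $\varrho^-_{ij}$. Slepian's inequality yields
$$\gamma_-(C_w)\le\mathbb P\big(Y_i\le\theta_i/\varsigma_i^-\ \forall i\big)\le\mathbb P\big(\langle a_i,z\rangle\le(1+\kappa)\theta_i+2\sqrt\kappa|\xi|\ \forall i\big).$$
By the coarea formula and [4], moving all facets outward by $r$ increases the $\gamma_+$-measure by $\lesssim n^{1/4}r$. By Pinsker's inequality, dilation by $1+\kappa$ changes it by $\lesssim\kappa\sqrt n$. Thus
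$$\gamma_-(C_w)-\gamma_+(C_w)\lesssim\sqrt{A\delta}+A\delta,$$
which contradicts (8) for small $\delta$. ∎

### B. Proof of Lemma 1

Define
$$\kappa(x)=\sup_y\Big[\lambda\big|Q(y)-Q(x)-\langle\nabla Q(x),y-x\rangle\big|-\tfrac12|y-x|^2\Big].$$
For every $h\in\mathbb R^n$,
$$-\kappa(x)\le F(x+h)-F(x)-\langle V(x),h\rangle\le|h|^2+\kappa(x).$$
The left inequality provides an affine minorant, so $\hat F(x)\ge F(x)-\kappa(x)$. Wherever $\hat F$ is differentiable, the right inequality then gives $\langle\nabla\hat F-V,h\rangle\le|h|^2+2\kappa$. Taking $h=(\nabla\hat F-V)/2$, we get $|\nabla\hat F-V|^2\le8\kappa$. It remains to bound $\mathbb E\kappa$, which we do for fixed $s$.

Write $y=(X+\xi,s+z)$ and $r_e(z)=G_e(s+z)-G_e(s)-\langle\nabla G_e(s),z\rangle$. The Taylor remainder of $Q$ equals
$$\langle X,r(z)\rangle+\sum_e\xi_e\big(G_e(s+z)-G_e(s)\big).$$
Every node lies in at most $10\Delta$ active edges. So the vector-valued maps $G$ and $r$ have Lipschitz constants $\lesssim\sqrt\Delta$. Maximizing over $\xi$ contributes $\frac{\lambda^2}2|G(s+z)-G(s)|^2\lesssim\mu^2|z|^2$. For small $\mu$ we obtain
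$$\kappa\le\sup_z\Big[\lambda|\langle X,r(z)\rangle|-\tfrac14|z|^2\Big].$$

Let $\theta=\sqrt\mu$ and define the shrunken vector $z^\circ$ by $z^\circ_i=(1-\theta/|z_i|)_+z_i$. Then $|z_i|^2\ge|z^\circ_i|^2+2\theta|z^\circ_i|$. Put $\zeta(z)=r(z)-r(z^\circ)$ and $W=\sup_{z\neq0}|\langle X,\zeta(z)\rangle|/|z|$. Splitting the penalty into two halves gives
$$\kappa\le2\lambda^2W^2+\sup_{w}\Big[\lambda|\langle X,r(w)\rangle|-\tfrac18|w|^2-\tfrac\theta4\sum_i|w_i|\Big]. \tag{9}$$

For the second term, removing the absolute value costs at most a factor two in expectation. By the Sudakov–Fernique inequality, we may then replace $\lambda\langle X,r(w)\rangle$ by $c_2\mu\langle g,w\rangle$, with $g$ standard Gaussian and $c_2$ absolute. The resulting supremum is $\sum_i2(c_2\mu|g_i|-\theta/4)_+^2$. Its mean is $\lesssim k\mu^4/\theta^2=\mu^3k$.

For the first term, note that $\zeta$ has Lipschitz constant $\lesssim\sqrt\Delta$. If $z_e$ is the restriction of $z$ to $e$, then $|\zeta_e(z)|\lesssim\min(\theta,|z_e|)\min(1,|z_e|)$. Hence
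$$|\zeta(z)|\lesssim\sqrt\Delta\,\min\big(\theta|z|,\ |z|^2,\ \sqrt k\big).$$
The vectors $\zeta(z)/(\sqrt\Delta|z|)$ thus have norm $\lesssim\theta$. We bound their covering number at scale $u\le1/2$. Those with $|z|\notin[u,\sqrt k/u]$ have norm $\lesssim u$. The other $z$ lie in $\lesssim\log(k/u)$ shells $\{r_0\le|z|\le2r_0\}$, and on such a shell the normalized map has Lipschitz constant $\lesssim1/r_0$. The logarithm of the covering number is therefore $\lesssim k\log(1/u)$.

Dudley's bound and the Poincaré inequality give $\mathbb EW^2\lesssim\Delta k\theta^2\log(1/\theta)$. Inserting both estimates into (9) proves the lemma. ∎

### C. Proof of Lemma 2

All expectations are under $\gamma$. By (3), $\gamma(K_H)\ge\Phi(-2)/2$. Since $\gamma(C_1\triangle K_H)\le\varepsilon+o(1)$, we have $\gamma(C_0)\ge\gamma(C_1)\ge0.01$ for small $\varepsilon$. The function $d$ vanishes on $C_0$ and has variance at most one. Hence $\mathbb Ed^2\lesssim1$.

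Let $Z=\operatorname{div}v-\langle x,v\rangle$. We have $|v|\le|x|+2\sqrt n$. As projections are 1-Lipschitz, $\|Dv\|_F\le3\sqrt n+\lambda\|\nabla^2Q\|_F$. Moreover, $\mathbb E\|\nabla^2Q\|_F^2\lesssim m$. Thus (1) gives $\|Z\|_2\lesssim\sqrt n$.

For each $x$ there is $t(x)$ with $(x+v(x),t(x))\in C_1$. Let $(\mathbf n_x,\mathbf n_t)$ be the outer unit normal at a boundary point $(x,t)$ of $C_1$. By convexity,
$$\langle v(x),\mathbf n_x\rangle\le(t-t(x))\,\mathbf n_t\le2n^{1/4}|\mathbf n_t| .$$
Almost every vertical line meets $\partial C_1$ at most twice, so the Gaussian surface integral of $|\mathbf n_t|$ is at most $2\varphi(0)<1$. The divergence theorem therefore gives $\mathbb E[1_{C_1}Z]\le2n^{1/4}$.

For the target, integration by parts gives $\mathbb E[1_{K_H}Z]=\mathbb E[\Phi(-f)Z]=\mathbb E[\varphi(f)\langle\nabla f,v\rangle]$. We compare the two sets by the Cauchy–Schwarz inequality and multiply by $\sqrt n$:
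$$\mathbb E\big[\varphi(f)\langle\nabla\hat F,v\rangle\big]\lesssim\sqrt\varepsilon\,n+o(n).$$
Since $\Psi=\langle V,v\rangle-\frac12|v|^2\le\langle\nabla\hat F,v\rangle+\frac12|\nabla\hat F-V|^2$, Lemma 1 yields
$$\mathbb E[\varphi(f)\Psi]\lesssim\mu^3\log(1/\mu)\,k+\sqrt\varepsilon\,n+o(n). \tag{10}$$

Next we remove the weight $\varphi(f)$. We have $\nabla\Psi=(DV)^Tv-V+v$ and $\|DV\|=O(1+\max_e|X_e|)$. By the Poincaré inequality, $\operatorname{Var}\Psi=O(n\log n)$. So the left side of (10) equals $\mathbb E\varphi(f)\,\mathbb E\Psi+o(n)$. By (3) and Jensen's inequality, $\mathbb E\varphi(f)\ge\varphi(\sqrt2)$. Hence $\mathbb E\Psi$ also satisfies the bound in (10). As $\eta^2$ is a fixed multiple of $\mu^2$, choosing first $\mu$ and then $\varepsilon$ small gives $\mathbb E\Psi\le\eta^2k/2$.

Finally, let $p(x)$ be the projection of $x$ onto $C_0$. The objective in (4) is 1-strongly concave, and its value at $p(x)$ is at least $-|V|d-d^2/2$. Thus
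$$\Psi\ge\tfrac12|x+v-p(x)|^2-|V|d-\tfrac12d^2\ge\tfrac12|v|^2-(|v|+|V|)d .$$
Taking expectations gives $\mathbb E|v|^2\le2\mathbb E\Psi+O(\sqrt n)$. ∎

### D. Proof of Lemma 3

Since $\mathbb E_\pi|x|^2=\mathbb E_\pi|y|^2$, we have $\mathbb E_\pi\langle x,y-x\rangle=-\frac12\mathbb E_\pi|y-x|^2$. Therefore
$$\Gamma=\lambda\,\mathbb E_\pi\langle\nabla Q(x),y-x\rangle-\mathbb E_\pi|y-x|^2 .$$

Consider first the $X$-coordinates. We have $P_e(s')=P_e(s)e^{\mathrm i\eta\Sigma(\sigma_e)}$, so (5) gives $b'_e-b_e=aG_e(s)$. The density $\varphi(\xi)(1+b\operatorname{sign}\xi)$ has mean $b\sqrt{2/\pi}$. The derivative of a quantile $\xi$ with respect to $b$ is $\Phi(-|\xi|)/\big((1+b\operatorname{sign}\xi)\varphi(\xi)\big)$, which lies in $[0,2]$ for $|b|\le1/128$. Hence $|X'_e-X_e|\le2a|G_e(s)|$. By (H1), these coordinates contribute at least
$$\big(\lambda a\sqrt{2/\pi}-4a^2\big)\,g_0\,\frac{\Delta k}2\ge\frac{g_0\mu^2k}{60}=4\eta^2k .$$

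Now consider the $s$-coordinates. For fixed $s$, the quantity $\langle\nabla G_e(s),s'-s\rangle$ is affine in $\sigma_e$, while $b_e$ contains only monomials of degree at least three. So $\mathbb E_\pi[X_e\langle\nabla G_e(s),s'-s\rangle]=0$. Since $\mathbb E|s'-s|^2\le2\eta^2k$, we obtain (6).

For the second claim, it suffices to show that $\mathbb E_\sigma\prod_{e\in\mathcal S}b_e=0$ for every set $\mathcal S$ of $j$ edges, $1\le j\le c_1k$. We may assume that all these edges are active. By (H2), more than $2j$ nodes occur in exactly one edge of $\mathcal S$. Some edge $e$ therefore contains three such nodes. Every monomial of $b_e$ involves one of the three, and no other factor does. The expectation is thus zero. The argument for $y$ is the same. ∎

### E. Proof of Theorem 2

A nonnegative matrix $M$ has *psd rank* at most $R$ if $M_{ij}=\operatorname{Tr}(A_iB_j)$ with positive semidefinite $R\times R$ factors. We use three published facts.

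- **(F1)** Suppose a set has lift size $R$. The matrix of slacks of finitely many valid affine inequalities at finitely many of its points has psd rank at most $R+1$ [12].
- **(F2)** A finite matrix of psd rank at most $R$ with entries in $[0,B]$ has a factorization with all $\|A_i\|,\|B_j\|\le\sqrt{RB}$ [5]. By compactness, (F1) therefore extends to points in the closure of the set.
- **(F3)** Let $T_z$ multiply the degree-$j$ part of a function on $\{\pm1\}^m$ by $z^j$. Then $T_z$ is a contraction on complex $L^4$ for all $z$ in the lens $|z\pm\mathrm i/\sqrt3|\le2/\sqrt3$ [26].

The strategy of replacing semidefinite factors by squares of low-degree polynomials is due to Lee, Raghavendra and Steurer [20]. Subexponential bounds for linear programs were obtained in [16] and, by comparing planted with random instances, in [6]. Our main tool is the following lemma, which achieves exponentially small error after a fixed amount of noise.

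**Lemma 4.** *Let $\rho\in(0,1)$, and let $J\ge1$ and $D\ge3J^{5/2}(1-\rho)^{-3/2}$ be integers. Let $\mathcal T$ denote $T_\rho$ followed by truncation to degree $2D$. Let $M:\{\pm1\}^m\times\mathcal I\to[0,B]$ be such that all its finite submatrices have psd rank at most $R$. If $\omega\in\{\pm1\}^m$ is $4D$-wise independent and uniform, then*
$$\Big\|\sup_{i\in\mathcal I}\big(-\mathcal TM(\omega,i)\big)_+\Big\|_2\le5R^4\,4^{-J}B ,$$
*where $\mathcal T$ acts on the first argument.*

*Proof.* The cube is finite, so we may assume that $\mathcal I$ is finite. By (F2) and rescaling, $M(\omega,i)=\operatorname{Tr}(A_0(\omega)B_i)$ with $0\preceq A_0\preceq I$ and $0\preceq B_i\preceq RB\,I$.

Let $r=\rho^{1/J}$, so that $1-r\ge(1-\rho)/J$. Define matrix-valued functions by
$$U_j=T_rA_j,\qquad A_{j+1}=4(U_j-U_j^2).$$
The operator $T_r$ is an averaging operator, and $u\mapsto4(u-u^2)$ maps $[0,1]$ into itself. By induction, $0\preceq U_j\preceq I$ and $0\preceq A_j\preceq I$. Iterating the identity $T_rA_j=U_j^2+A_{j+1}/4$ gives
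$$T_\rho A_0=\sum_{j=0}^{J-1}4^{-j}\,T_r^{J-1-j}(U_j^2)+4^{-J}A_J . \tag{11}$$

We next approximate $U_j$ in $L^4$, by a conformal mapping argument of the kind used in [10]. Let $g$ be an entry of $A_j$. Let $h$ satisfy $\|h\|_{L^{4/3}}\le1$ and have no Fourier coefficients of degree at most $D$. The polynomial $z\mapsto\mathbb E[h\,T_zg]$ vanishes to order at least $D$ at zero. By (F3), it is bounded by one on the lens.

The map $w=(1+z)/(1-z)$ takes the interior of the lens onto the sector $|\arg w|<\pi/3$. So $z\mapsto(w^{3/2}-1)/(w^{3/2}+1)$ takes it conformally onto the unit disc and fixes zero. At $z=r$ we have $1/w\ge(1-r)/2$. The Schwarz lemma gives
$$|\mathbb E[h\,T_rg]|\le\Big(\frac{1-w^{-3/2}}{1+w^{-3/2}}\Big)^D\le\exp\big(-D(1-r)^{3/2}/2\big)\le4^{-J}.$$
By duality, there is a real symmetric matrix polynomial $P_j$ of degree at most $D$ such that every entry of $E_j=U_j-P_j$ has $L^4$ norm at most $4^{-J}$. Every entry of $U_j^2-P_j^2=U_jE_j+E_jU_j-E_j^2$ then has $L^2$ norm at most $3R\,4^{-J}$.

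Put
$$S=\sum_{j=0}^{J-1}4^{-j}\,T_r^{J-1-j}(P_j^2).$$
This matrix polynomial has degree at most $2D$ and is positive semidefinite at every point of the cube. By (11), every entry of $T_\rho A_0-S$ has $L^2$ norm at most $5R\,4^{-J}$. Truncation is an orthogonal projection which fixes $S$. So the same bound holds for $E=\mathcal TA_0-S$.

The polynomial $\|E\|_F^2$ has degree at most $4D$. Its mean is therefore the same under the law of $\omega$ as under the uniform law, and is at most $(5R^24^{-J})^2$. Since $\operatorname{Tr}(S(\omega)B_i)\ge0$, for every $i$ we have
$$-\mathcal TM(\omega,i)\le-\operatorname{Tr}(E(\omega)B_i)\le R^{3/2}B\,\|E(\omega)\|_F .$$
This proves the lemma. ∎

We turn to the theorem. Let $\rho<1$ be a constant, to be fixed at the end. Take $D=\lfloor c_1k/4\rfloor$ and the largest $J$ allowed in Lemma 4, so that $J=\Theta(n^{2/5})$. Suppose that $C$ has lift size at most $2^{J/5}$. Imposing the bounds on $|x|$ and $|t|$ adds $O(n)$ to the lift size. By (F1) and (F2), all finite slack matrices of $C_0$ then have psd rank at most $R=2^{J/4}$. Note that $R^44^{-J}=2^{-J}$.

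We let $\mathcal T$ act on functions of $x$ through the signs of the $X_e$, with $s$ and the $|X_e|$ held fixed. It is a self-adjoint contraction on $L^2(\gamma)$ and preserves means. By Lemma 3, a function of degree at most $4D$ in the signs has the same expectation under $\gamma$ as under either marginal of $\pi$.

Let $p$ be the projection onto $C_0$, and put
$$u=V-v,\qquad\alpha=\langle u,x+v\rangle .$$
Since $x+v$ is the projection of $x+V$, the inequality $\langle u(x),z\rangle\le\alpha(x)$ holds for all $z\in C_0$. Also, $\|u\|_2\le5\sqrt n$ and $\alpha-\langle u,x\rangle=\Psi-\frac12|v|^2\le\Psi$. Write $\tilde p=\mathcal Tp$, $\tilde u=\mathcal Tu$ and $\tilde\alpha=\mathcal T\alpha$.

We apply Lemma 4 twice, conditionally on everything except the signs.

- Take the slacks $\max_{z\in C_0}\langle\theta,z\rangle-\langle\theta,p(y)\rangle$, indexed by unit vectors $\theta$. Here $B=4\sqrt n$. We get $\|d(\tilde p(y))\|_2=O(n2^{-J})$ under $\pi$.
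- Take the slacks $\alpha(x)-\langle u(x),z\rangle$, indexed by $z\in C_0$. Here $B=O(n+\sqrt n|x|)$, which does not depend on the signs. We get $\big\|\big(\max_{z\in C_0}\langle\tilde u(x),z\rangle-\tilde\alpha(x)\big)_+\big\|_2=O(n2^{-J})$ under $\pi$.

Together with $\|\tilde u(x)\|_2\le5\sqrt n$, these bounds imply
$$\mathbb E_\pi\langle\tilde u(x),\tilde p(y)\rangle\le\mathbb E_\gamma\alpha+o(n). \tag{12}$$

The identity map and $V$ have degree at most one in the signs. Matching moments and using Lemma 2, we find under $\pi$ that
$$\begin{aligned}
\|\tilde p(y)-y\|_2&\le O(1)+(1-\rho)\sqrt n,\\
\mathbb E_\pi\langle\tilde u(x),x\rangle&=\mathbb E_\gamma\langle u,\mathcal Tx\rangle\ge\mathbb E_\gamma\langle u,x\rangle-5(1-\rho)n,\\
\|\tilde u(x)-V(x)\|_2&\le(\mathbb E_\gamma|v|^2)^{1/2}+2(1-\rho)\sqrt n .
\end{aligned}$$
The first two estimates and (12) give
$$\mathbb E_\pi\langle\tilde u(x),y-x\rangle\le\mathbb E_\gamma\Psi+10(1-\rho)n+o(n).$$
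Moreover, $\langle V,y-x\rangle-\frac12|y-x|^2\le\langle\tilde u,y-x\rangle+\frac12|V-\tilde u|^2$. The third estimate and Lemma 2 now yield, with an absolute constant $c_3$,
$$\Gamma\le\mathbb E_\gamma\Psi+\tfrac12\mathbb E_\gamma|v|^2+c_3(1-\rho)n+o(n)\le\eta^2k+c_3(1-\rho)n+o(n).$$
For $\rho$ close enough to one, this contradicts (6). ∎

### F. Proof of Theorem 3

Let $c'>0$. Suppose that, for infinitely many $n$, every $K_H$ with $H$ satisfying (H1) has an $\varepsilon$-approximation of evaluation cost at most $2^{c'n}$.

*A test for each hypergraph.* Insert the projection of $y$ onto $C_0$ as the point $z$ in (4). This gives
$$\Gamma\le\mathbb E_\pi\Psi(x)+O(\sqrt n)\,\big(\mathbb E_\pi d(y)^2\big)^{1/2}.$$
By Lemmas 2 and 3, at least one of the differences $\mathbb E_\pi\Psi(x)-\mathbb E_\gamma\Psi$ and $\mathbb E_\pi d(y)^2-\mathbb E_\gamma d^2$ is $\Omega(n)$.

At a point $x$, both statistics are $O(n+|x|^2)$ in absolute value. The norm of the point has the same law under $\gamma$ and under both marginals of $\pi$. Clipping the statistics at a suitable level $O(n)$ therefore changes their means by $o(1)$. Comparing the clipped statistic with a suitable threshold distinguishes one marginal from $\gamma$ with advantage $\Omega(1)$. This remains true if the statistic is computed with additive error one.

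Both statistics are determined by $V$ and by distances to $C_0$. Such a distance is the minimum of an explicit convex function over $C_1$. Since $\gamma(C_1)\ge0.01$, the body $C_1$ has width $\Omega(1)$ in every direction, and so contains a ball of radius $\Omega(1/n)$. We supply this ball as advice. Given inner and outer balls, a convex function can be approximately minimized in polynomial time with a weak membership oracle [13, Sec. 4.3]. The membership circuits of $C$ provide such an oracle for $C_1$. Hence the test has circuit size $2^{c'n}n^{O(1)}$.

*Longer parities.* Call an XOR sample *$\beta$-biased* if its label times the true parity has mean $\beta$. Multiplying two samples with the same first index cancels that index and multiplies the biases. Two 3-XOR samples thus give a $1/4$-biased 4-XOR sample. One of these and a further 3-XOR sample give a $1/8$-biased 5-XOR sample.

Take two independent lists of equal length, a sufficiently large multiple of $k$. With probability $1-o(1)$, at least half of their samples can be matched in pairs by first index. The matching inspects only the cancelled indices, so the remaining indices stay independent and uniform. An instance of large constant density $\Delta_0$ therefore supplies $m$ independent samples of each arity $j\in\{3,4,5\}$, with bias $2^{2-j}$ and a common secret. If the original labels are uniform signs, then so are the new ones.

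*Simulating a marginal.* We use one random monomial per edge; compare the subsampling in [11]. For each of the $m$ edges $e$, choose $S_e$ uniformly among the 16 subsets of $[5]$ of size at least three. Take an unused sample of arity $|S_e|$, with label $\ell_e$. Place its indices in the positions $S_e$, and fill the other positions uniformly. The resulting hypergraph $H$ is uniform and independent of the sets $S_e$ and of $\sigma$.

Draw $s$ and the $|X_e|$ as under $\gamma$. The Fourier coefficients $\hat b_e(S)$ of $b_e$, as a function of $\sigma_e$, depend only on $H$ and $s$. They have absolute value at most $1/128$. Draw the signs of the $X_e$ independently with means
$$16\cdot2^{|S_e|-2}\,\hat b_e(S_e)\,\ell_e\in[-1,1].$$

Suppose the labels are noisy parities. Given $H$, $s$ and $\sigma$, the signs are then independent with means $b_e$, so $(X,s)$ has the first marginal of $\pi$. If the labels are uniform, then $(X,s)$ has law $\gamma$ and is independent of $H$. Using $\psi_1$ in place of $\psi_0$ simulates the second marginal.

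*The distinguisher.* Property (H1) holds with probability at least $0.9$. For each $H$, use the test above on the marginal where it succeeds, and a constant test in all other cases. For one of the two simulations, the average advantage is $\Omega(1)$.

Once the triples and the random choices of the simulation are fixed, so is $H$. The test for $H$ can then be hard-wired, together with rational approximations of $s$ and the $|X_e|$. By averaging, the best circuit of size $2^{c'n}n^{O(1)}$ for the given triples has expected advantage $\Omega(1)$. Since $n=O(k)$ and $\Delta_0$ does not depend on $c'$, this contradicts the Hardness Assumption for small $c'$. ∎
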